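# Learning Star-Free and Solvable Classes of Languages with Unknown Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the lattice learner of Heinz and Rogers (2013) from a given list of deterministic automata to a hierarchy of classes whose factors are never listed. Level 0 is their class, and each higher level adds any number of unknown piecewise and counting constraints over the level below. One optimal, iterative algorithm identifies every level in the limit from positive data. For constraints of fixed width, its update time is polynomial in the level itself, as well as in the given automata, the current hypothesis and the new word. An explicit list of factors for the same classes has non-elementary size. Without counting, the levels exhaust the star-free languages, which proves a uniformly efficient form of a conjecture of Heinz and Rogers. With counting, they exhaust the solvable regular languages. Unless P = NP, no other kind of unknown factor can be learned in this way with hypotheses of bounded depth.

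## 1 Introduction

In this paper we show that the factors of a language need not be given to the learner in advance, provided they are solvable. Heinz and Rogers (2013) proved that the sub-grammars of a fixed sequence of DFAs define a class with an optimal, polytime iterative lattice learner (Heinz et al., 2012). That learner runs each word through each factor, so it is fast only when the list of factors is short. We place their class at level 0 of a hierarchy and retain their guarantees at every level, with a time bound that is polynomial in the level (Theorem 1). Their method would need a grammar of non-elementary size for these classes (Theorem 2). The levels exhaust the star-free languages or, with counting, the solvable ones (Theorem 5). Solvability is then shown to be the exact limit for learners of this kind (Theorem 4 and Corollary 1).

The closest earlier learners with unknown factors are those for one unknown tier (Jardine and Heinz, 2016; Jardine and McMullin, 2017; Lambert, 2021), an input-sensitive tier (Johnson and De Santo, 2024), and several tiers (McMullin et al., 2019; Swanson, 2025). All concern proper subclasses of the star-free languages. Shibata and Heinz (2019) treat stochastic languages with known factors. With labelled data, Rocha et al. (2018) find consistent first-order sentences over the successor relation, and Ronca et al. (2023) bound the sample complexity of automata cascades.

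Our time bounds, like those for polytime iterative learning generally, include the size of the current hypothesis. They do not say that every target is reached from polynomially much data. No learner can achieve that (Theorem 2), and even a single unknown DFA can require exponential memory (Flammarion et al., 2026). We prove instead that a sample which is characteristic for any learner of the class is characteristic for ours.

## 2 Preliminaries

The empty string is $\lambda$. For finite $S\subseteq\Sigma^*$, let $\|S\|=\sum_{w\in S}(|w|+1)$. DFAs may have partial transition functions. A *grammar* $\vec{\mathcal A}$ is a non-empty finite sequence of DFAs, its *factors*, and $L(\vec{\mathcal A})$ is the intersection of their languages. The length of its encoding, including $\Sigma$, is $|\vec{\mathcal A}|$.

The *parts* of $\vec{\mathcal A}$ are the transitions and final states of its factors. For $w\in L(\vec{\mathcal A})$, let $\chi(w)$ be the set of parts used in accepting $w$. This is the *chisel* of Heinz and Rogers (2013). Their class $\mathcal L(\vec{\mathcal A})$ of languages of sub-grammars consists of the sets
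$$\{w\in L(\vec{\mathcal A})\mid \chi(w)\subseteq R\},\qquad R\text{ a set of parts}.$$
It contains $\varnothing$ and is closed under intersection. We write $\mathbf 1$ for the grammar whose only factor is the one-state DFA for $\Sigma^*$.

A finite monoid is *solvable* if all its subgroups are solvable. A regular language is solvable if its syntactic monoid is. It is star-free iff all subgroups of that monoid are trivial (Schützenberger, 1965). We also use a standard fact: if $e$ is an idempotent in the minimal ideal of a finite semigroup $N$, then $eNe$ is a group with identity $e$.

### 2.1 Identification in the limit

A *text* $T$ for $L$ enumerates $L$, possibly with repetitions and pauses. Its first $i$ entries form $T[i]$, and the words among them form $\mathit{content}(T[i])$. A learner *identifies* a class if, on every text for a language in the class, its hypotheses converge to one description of that language (Gold, 1967). The following properties also refer to such texts. A learner is

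- *consistent* if each hypothesis contains the data seen so far;
- *conservative* if it changes its hypothesis only on a word that the hypothesis excludes;
- *strongly monotone* if each hypothesized language includes the previous ones;
- *prudent* if each hypothesized language is in the class;
- *optimal* if no learner of the class converges at least as early on every text and earlier on some text.

A finite $S\subseteq L$ is a *characteristic sample* of $L$ for a learner if the learner hypothesizes $L$ on every sequence whose content lies between $S$ and $L$.

A learner for a family of classes is one algorithm, which receives the parameters of the class as input. Call it *efficient* if three conditions hold. It is *polytime iterative*: each hypothesis is computed in polynomial time from the parameters, the previous hypothesis and the new word. Its hypothesis has size polynomial in the parameters and $\|\mathit{content}(T[i])\|$. Finally, membership in the language of a hypothesis is decidable in polynomial time.

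**Lemma 1** *Suppose a consistent, strongly monotone learner identifies a class containing $K$. On a sequence with content $S\subseteq K$, it hypothesizes a language between $S$ and $K$.*

**Proof** Extend the sequence to a text for $K$. On this text the hypothesized languages increase to $K$. □

## 3 Classes of layered languages

In this section, a hierarchy is built over an arbitrary grammar. It is a bounded-width variant of the concatenation hierarchies (see Place and Zeitoun, 2019), combined with the counting of letters in context of Thérien (1981).

**Definition 1** *Fix a grammar $\vec{\mathcal A}$, a width $k\ge1$ and a modulus $q\ge1$. The classes $\mathcal L_d=\mathcal L_d(\vec{\mathcal A},k,q)$ are defined by recursion, starting from $\mathcal L_0=\mathcal L(\vec{\mathcal A})\cup\{\Sigma^*\}$.*

*Write $u\sim_d v$ if $u$ and $v$ belong to the same languages of $\mathcal L_d$, and $[u]_d$ for the class of $u$. A* piecewise constraint *over $\mathcal L_d$ is the complement of a product*
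$$K_0a_1K_1\cdots a_jK_j,\qquad 0\le j\le k,\quad a_i\in\Sigma,\quad K_i\in\mathcal L_d .$$
*A* counting constraint *over $\mathcal L_d$ is a language*
$$\Big\{w\ \Big|\ \sum_{w=xay}f([x]_d,a,[y]_d)=r\Big\},$$
*where the sum is over the positions of $w$, $f$ is any function into $\mathbb Z_q$, and $r\in\mathbb Z_q$.*

*The class $\mathcal L_{d+1}$ consists of all finite intersections of members of $\mathcal L_d$ and constraints over $\mathcal L_d$.*

When $q=1$ the counting constraints are vacuous. Each $\mathcal L_d$ is finite, is closed under intersection and contains $\Sigma^*$. Hence every $S\subseteq\Sigma^*$ has a least superset in $\mathcal L_d$, its *closure* $\mathrm{cl}_d(S)$. We omit braces around single words.

**Lemma 2** *(i) Every $\sim_d$-class belongs to $\mathcal L_{d+1}$, and every union of such classes belongs to $\mathcal L_{d+2}$.*

*(ii) If $xay\sim_{d+2}v$, then $v=x'ay'$ with $x'\sim_d x$ and $y'\sim_d y$.*

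**Proof** Taking $j=0$ shows that complements of members of $\mathcal L_d$ are in $\mathcal L_{d+1}$. A $\sim_d$-class is an intersection of members of $\mathcal L_d$ and their complements. A union of classes is the intersection of the complements of the remaining classes. For (ii), the complement of $[x]_d\,a\,[y]_d$ is in $\mathcal L_{d+2}$ and excludes $xay$, so it excludes $v$. □

## 4 A motivating example

This section describes level 1 for $\vec{\mathcal A}=\mathbf 1$ and $q=1$. Here $\mathcal L_0$ consists of $\varnothing$ and the languages $B^*$ with $B\subseteq\Sigma$. A piecewise constraint therefore forbids a pattern $B_0^*a_1B_1^*\cdots a_jB_j^*$.

If every $B_i$ is $\Sigma$, the pattern is a subsequence, as in the Strictly $k$-Piecewise ($\mathrm{SP}_k$) languages. The pattern $\Sigma^*a_1B^*\cdots B^*a_j\Sigma^*$, with all $a_i\notin B$, is a substring on the tier $\Sigma\setminus B$. Replacing an outer $\Sigma^*$ by $B^*$ anchors it at a word edge. This gives the Tier-based Strictly $k$-Local ($\mathrm{TSL}_k$) languages (Heinz et al., 2011), and $B=\varnothing$ gives the Strictly $k$-Local ($\mathrm{SL}_k$) ones. So $\mathcal L_1$ contains all intersections of $\mathrm{SL}_k$, $\mathrm{SP}_k$ and $\mathrm{TSL}_k$ languages, on any number of tiers.

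There are exponentially many patterns, but they need not be inspected. Once the positions of $a_1,\dots,a_j$ in a word are chosen, there is a least matching pattern, in which $B_i$ is the set of letters in the $i$th gap. Recording intervening letters in this way is the idea behind the paths of Jardine and Heinz (2016) and the online learner of Lambert (2021). Section 5 applies it recursively.

Such records can be exponentially smaller than factored DFAs. Let $k=1$ and $\Sigma=\{x_1,y_1,\dots,x_m,y_m\}$, and let $L_m$ consist of the words containing both $x_i$ and $y_i$ for some $i$. It is the intersection of the complements of those $B^*$ for which $B$ contains no such pair, so it is in $\mathcal L_1$. A pattern that matches a word of $L_m$ also matches one of length at most 3, obtained by keeping only one pair and the marked letter, if any. Moreover, every letter occurs in such a short word. Thus $L_m$ is the closure of its $O(m^2)$ words of length at most 3, and Lemma 4 will give it a representation of polynomial size.

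In contrast, any grammar for $L_m$ has at least $2^m$ states in total. For $I\subseteq\{1,\dots,m\}$, let $u_I$ list the $x_i$ with $i\in I$, and let $v_I$ list the $y_i$ with $i\notin I$. Choose a factor that rejects $u_Iv_I$, and take its state after $u_I$, which exists because $u_I$ is a prefix of a word in $L_m$. If $I\ne J$ gave the same factor and state, then both $u_Iv_J$ and $u_Jv_I$ would be rejected. But one of them is in $L_m$.

## 5 Learning layered classes of languages

In this section, each $\mathcal L_d$ is represented by a finite lattice whose operations can be computed without enumerating constraints.

### 5.1 Traces and chisels

**Definition 2** *For $S\subseteq\Sigma^*$, the* chisel *$C_d(S)$ and the order $\sqsubseteq$ on level-$d$ chisels are defined as follows.*

*Let $C_0(S)=\bigcup_{w\in S}\chi(w)$ if $S\subseteq L(\vec{\mathcal A})$, and $C_0(S)=\top$ otherwise. The order is inclusion, with $\top$ greatest.*

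*Given level $d$, a* trace *of $w$ is a tuple*
$$\langle C_d(w_0),a_1,C_d(w_1),\dots,a_j,C_d(w_j)\rangle,\qquad w=w_0a_1w_1\cdots a_jw_j,\quad 0\le j\le k.$$
*Write $t\preceq t'$ if the two traces have the same sequence of letters and each chisel in $t$ is $\sqsubseteq$ the corresponding chisel in $t'$. Let $P_d(S)$ be the set of minimal elements among the traces of words in $S$.*

*The* count vector *$\nu_d(w)$ has entries in $\mathbb Z_q$. One distinguished coordinate has value 1. There is also a coordinate for each triple $\langle C_d(x),a,C_d(y)\rangle$, which counts the decompositions $w=xay$ giving that triple. Let $V_d(S)$ be the group generated by $\{\nu_d(w)\mid w\in S\}$. Then*
$$C_{d+1}(S)=\langle C_d(S),P_d(S),V_d(S)\rangle .$$
*Put $\langle c,P,V\rangle\sqsubseteq\langle c',P',V'\rangle$ iff $c\sqsubseteq c'$, every $t\in P$ has some $t'\in P'$ with $t'\preceq t$, and $V\subseteq V'$.*

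**Lemma 3** *The level-$d$ chisels form a finite partial order, and for all $S,S'\subseteq\Sigma^*$,*
$$C_d(S)\sqsubseteq C_d(S')\iff S\subseteq \mathrm{cl}_d(S').$$

**Proof** Let $d=0$. If $S'\not\subseteq L(\vec{\mathcal A})$, both sides hold. Otherwise $\mathrm{cl}_0(S')=\{w\in L(\vec{\mathcal A})\mid\chi(w)\subseteq C_0(S')\}$, which gives the equivalence.

Assume the lemma for $d$. In particular, $C_d(x)\sqsubseteq C_d(y)$ iff $x\in\mathrm{cl}_d(y)$, and $C_d(x)=C_d(y)$ iff $x\sim_d y$. Finiteness, reflexivity and transitivity at level $d+1$ are immediate. Antisymmetry holds because the sets $P_d(S)$ are antichains.

Now $S\subseteq\mathrm{cl}_{d+1}(S')$ iff every member of $\mathcal L_d$, every piecewise constraint and every counting constraint that includes $S'$ also includes $S$. We match these three conditions with the three conditions defining $\sqsubseteq$. For members of $\mathcal L_d$, this is the induction hypothesis.

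For piecewise constraints, the condition is that every product meeting $S$ meets $S'$. For a trace $t$ arising from $w_0a_1\cdots a_jw_j$, put
$$\Pi(t)=\mathrm{cl}_d(w_0)\,a_1\,\mathrm{cl}_d(w_1)\cdots a_j\,\mathrm{cl}_d(w_j).$$
A word belongs to $\Pi(t)$ iff it has a trace $t'\preceq t$. Every product meeting $S$ includes $\Pi(t)$ for some trace $t$ of a word in $S$, and each such $\Pi(t)$ is itself a product meeting $S$. So the condition says that every trace from $S$ lies above a trace from $S'$. By finiteness, it is enough to compare minimal traces.

The counting constraints are exactly the sets $\{w\mid \ell(\nu_d(w))=0\}$, where $\ell$ is a linear form over $\mathbb Z_q$. So the last condition says that every form vanishing on $V_d(S')$ vanishes on $V_d(S)$. Homomorphisms into $\mathbb Z_q$ separate the elements of any finite abelian group of exponent dividing $q$. Applying this to the quotient by $V_d(S')$ shows that the condition is equivalent to $V_d(S)\subseteq V_d(S')$. □

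It follows that $C_d(S)\mapsto\mathrm{cl}_d(S)$ is an order isomorphism onto $(\mathcal L_d,\subseteq)$. Each language of $\mathcal L_d$ has exactly one chisel $c$, and it equals $\{w\mid C_d(w)\sqsubseteq c\}$. The join of $C_d(S)$ and $C_d(S')$ is $C_d(S\cup S')$, which above level 0 is given by
$$\langle c,P,V\rangle\sqcup\langle c',P',V'\rangle=\langle c\sqcup c',\ \min(P\cup P'),\ V+V'\rangle. \tag{1}$$
Every chisel is a finite join of chisels of words, so the chisels form a lattice space in the sense of Heinz et al. (2012).

### 5.2 Computing with chisels

Written out as a nested tuple, a chisel can be exponentially long in $d$. We store it as a *dictionary* with layers $0,\dots,d$. The top layer holds the chisel itself. Layer $i$ lists, once each, the level-$i$ chisels mentioned in layer $i+1$, and all mentions are pointers.

A group $V$ is stored as the list $I$ of coordinates on which it is not identically zero, together with the Hermite normal form of its preimage in $\mathbb Z^I$. The entries of this matrix lie between 0 and $q$. Hermite normal forms, and hence sums and inclusions of these groups, are computable in polynomial time (Kannan and Bachem, 1979). Learning subgroups by accumulating generators goes back to Helmbold et al. (1992). Sorting all lists, from the bottom layer upward, makes the dictionary of a chisel unique.

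**Lemma 4** *The order and the join are computable in time polynomial in $\log q$ and the sizes of the dictionaries. Moreover, there is a bound*
$$b(n)=\big(d+|\vec{\mathcal A}|+\log q+(n+2)^k\big)^{O(1)},$$
*with an absolute constant in the exponent, such that $C_d(w)$ is computable in time $b(|w|)$ and $C_d(S)$ has size at most $b(\|S\|)$.*

**Proof** Given two dictionaries, pool their layers and tabulate $\sqsubseteq$ on each layer in turn, merging equal entries before moving up. One comparison in layer $i+1$ needs polynomially many look-ups in the table for layer $i$ and one test of group inclusion. This decides the order.

For the join, apply (1) along the two chains of first components. This creates one entry per layer, whose traces and coordinates point to existing entries. Then merge duplicates, discard unreferenced entries and sort.

To compute $C_d(w)$, compute $C_i(x)$ for all substrings $x$ of $w$, for $i=0,\dots,d$ in turn, tabulating the order as above. There are at most $(|w|+1)^2$ substrings. Each has at most $(|w|+1)^k$ decompositions with at most $k$ marked letters. The pieces of these decompositions are again substrings of $w$, so their chisels are available in the previous layer. Every layer therefore obeys the same polynomial bound.

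Finally, each entry in layer $i$ of $C_d(S)$ is either $C_i(S)$ or the chisel of a substring of a word in $S$. There are at most $\|S\|^2+1$ such entries, each with at most $\|S\|^k$ traces and $\|S\|$ non-zero coordinates. □

Define the learner by $\phi(T[i])=C_d(\mathit{content}(T[i]))$.

**Theorem 1** *For all $\vec{\mathcal A}$, $k$, $q$ and $d$:*

1. *$\phi$ identifies $\mathcal L_d(\vec{\mathcal A},k,q)$ in the limit from positive data. It is optimal, consistent, conservative, strongly monotone and prudent.*
2. *For each fixed $k$, $\phi$ is efficient with $\vec{\mathcal A}$, $q$ (in binary) and $d$ (in unary) all part of the input.*
3. *If $S$ is a characteristic sample of $L\in\mathcal L_d$ for any learner that identifies $\mathcal L_d$, then it is one for $\phi$, and the final hypothesis of $\phi$ on every text for $L$ has size at most $b(\|S\|)$.*

**Proof** By Lemma 3, $\phi$ outputs the unique chisel of the closure of its data. This gives consistency, conservativeness, strong monotonicity and prudence. On a text for $L\in\mathcal L_d$, these closures increase within $L$ and eventually contain each of its words. Since $\mathcal L_d$ is finite, they reach $L$.

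Suppose another learner $\psi$ of the class has converged at $T[i]$ on a text for $L$, while $\phi$ has not. Then $L'=\mathrm{cl}_d(\mathit{content}(T[i]))$ is a proper subset of $L$. Extend $T[i]$ to a text for $L'$. On that text $\phi$ has converged at time $i$ and $\psi$ has not. So $\phi$ is optimal.

The update on $w$ is $c\mapsto c\sqcup C_d(w)$, and the membership test is $C_d(w)\sqsubseteq c$. Thus Lemma 4 gives the second statement.

For the third, let $S$ be characteristic of $L$ for $\psi$. On a text for $\mathrm{cl}_d(S)\subseteq L$, the learner $\psi$ hypothesizes $L$ from the moment all of $S$ has appeared. Hence $\mathrm{cl}_d(S)=L$. So $\phi$ outputs $C_d(S)$ on every content between $S$ and $L$, and Lemma 4 bounds its size. □

For $d=0$, on texts for languages in $\mathcal L(\vec{\mathcal A})$, this is the learner of Heinz and Rogers (2013).

## 6 Complexity considerations

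### 6.1 Level and width

We first compare $\phi$ with a learner that is given its factors explicitly. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

**Theorem 2** *Let $\Sigma=\{a_1,\dots,a_m\}$, $\vec{\mathcal A}=\mathbf 1$ and $d=4m+2$. Every grammar $\vec{\mathcal B}$ with $\mathcal L_d\subseteq\mathcal L(\vec{\mathcal B})$ has at least $\mathrm{tow}(m)$ parts. For every learner of $\mathcal L_d$, any characteristic sample of $\Sigma^*$ has at least $\mathrm{tow}(m)$ words.*

**Proof** Let $W_0=\{\lambda\}$. For each subset $Y=\{x_1,\dots,x_n\}$ of $W_{i-1}$, put one word $w_Y=a_ix_1a_i\cdots x_na_i$ in $W_i$, with $w_\varnothing=a_i$. We show by induction that distinct subsets give $\sim_{4i}$-inequivalent words.

Suppose $w_Y\sim_{4i}w_{Y'}$ and $x\in Y$. Two applications of Lemma 2(ii) give a substring $a_ix'a_i$ of $w_{Y'}$ with $x'\sim_{4i-4}x$. Since $\sim_0$ preserves the set of letters, $x'$ does not contain $a_i$. So $x'\in Y'$, and $x'=x$ by induction. By symmetry $Y=Y'$.

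Thus $\sim_{4m}$ has at least $\mathrm{tow}(m)$ classes, and all their unions are in $\mathcal L_d$. The first claim follows because a grammar with $N$ parts defines at most $2^N$ languages. A characteristic sample of $\Sigma^*$ has closure $\Sigma^*$ by Theorem 1, so it meets every class. □

An explicit grammar thus incurs a non-elementary cost before any word is read, whereas the cost of $\phi$ is polynomial in the data it has received. The dependence on $k$, on the other hand, cannot be removed from the exponent.

**Theorem 3** *Assume the Exponential Time Hypothesis. For no computable $f$ can a consistent, strongly monotone, prudent learner for $\mathcal L_1(\mathbf 1,k,1)$ read a sample $S$ and test a word $w$ against its hypothesis in time $f(k)\,(|\Sigma|+\|S\|+|w|)^{o(k)}$.*

**Proof** By Lemma 1 and prudence, the hypothesis is $\mathrm{cl}_1(S)$. Given a graph with vertex set $\Sigma$, let $w$ list the vertices once each. For each vertex $v$, obtain $w_v$ from $w$ by deleting $v$ and its neighbours, and let $S=\{w_v\mid v\in\Sigma\}$.

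A dominating set of size at most $k$ gives a subsequence of $w$ that occurs in no $w_v$, so $w\notin\mathrm{cl}_1(S)$. If there is no such set, any $k$ or fewer letters of $w$ survive together in some $w_v$. Then every letter occurs in $S$ and every trace of $w$ lies above a trace from $S$, so $w\in\mathrm{cl}_1(S)$ by Lemma 3. Under the hypothesis, the existence of a dominating set of size $k$ in an $n$-vertex graph cannot be decided in time $f(k)n^{o(k)}$ (Chen et al., 2006). □

### 6.2 Unknown factors

We now ask which kinds of factors can be left for the learner to find.

**Definition 3** *Let $L\subseteq\Gamma^*$ be regular. An* instance *of $L$ over $\Sigma$ is a language $h^{-1}(L)$, where $h:\Sigma\to\Gamma$ is applied letter by letter. The class $\mathcal U_L(\Sigma)$ consists of $\Sigma^*$ and all intersections of instances.*

Here the form of a constraint is known, but the role of each letter and the number of constraints are not. Listing the possibilities takes $|\Gamma|^{|\Sigma|}$ factors.

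Hypotheses from outside $\mathcal U_L$ must be allowed. For $L=0^*10^*$, write the clauses of a positive one-in-three satisfiability problem as three-letter words. Their closure in $\mathcal U_L$ excludes $\lambda$ iff the problem has a solution, which is NP-complete to decide (Schaefer, 1978).

Some restriction on hypotheses is also needed. Otherwise a learner could return its sample verbatim until the sample is long enough to pay for running all instances, a delaying trick of the kind discussed by Pitt (1989). We ask only that hypotheses be computable in a bounded number of rounds, each using arbitrarily many automata of bounded size. This is the iterated block product (see Straubing, 1994).

**Definition 4** *Fix $s\ge2$, and let $M_s$ be the monoid of all maps on $s$ points. For words over any alphabet, write $u\doteq v$ if every morphism into $M_s$ gives them the same value.*

*Let $\approx_0$ relate all words. Obtain $\tau_r(w)$ by replacing the letter $a$ at each position $w=xay$ with the triple consisting of the $\approx_r$-class of $x$, the letter $a$, and the $\approx_r$-class of $y$. Put*
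$$u\approx_{r+1}v\iff u\approx_r v\ \text{ and }\ \tau_r(u)\doteq\tau_r(v).$$
*A family of languages, over varying alphabets, is* shallow *if for some fixed $s$ and $r$ all its members are unions of $\approx_r$-classes.*

The relation $\doteq$ is a congruence of finite index and is preserved by morphisms. Each $\approx_r$ is also a congruence of finite index. Indeed, if $u\approx_r v$, then $\tau_r(yuy')$ and $\tau_r(yvy')$ arise from $\tau_r(u)$ and $\tau_r(v)$ by applying the same letter map and adding the same prefix and suffix. Note that $\mathcal U_L$ is itself shallow for every regular $L$, with $r=1$.

Identity checking is coNP-complete in a fixed nonsolvable group (Horváth et al., 2007) and in any fixed finite semigroup containing one (Almeida et al., 2009). We need a gap version of these results, in which the two words either differ in the group or are indistinguishable by a whole shallow family. The proof uses the independence of simple quotients (Hall, 1936), conjunction by commutators (Barrington, 1989), and a passage to the minimal ideal as in Almeida et al. (2009).

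**Lemma 5** *Fix a finite nonabelian simple group $G$ and a finite monoid $M$. From a 3-CNF formula $\Phi$ one can compute in polynomial time an alphabet $X\supseteq\{c_g\mid g\in G\}$ and a non-erasing morphism $\theta:X^*\to X^*$ with the following properties.*

1. *If $\Phi$ is satisfiable, some morphism $\alpha:X^*\to G$ satisfies $\alpha\theta=\alpha$ and $\alpha(c_g)=g$ for all $g$.*
2. *If $\Phi$ is unsatisfiable, then for each morphism $h:X^*\to M$ the elements $h\theta(x)$, $x\in X$, all equal one idempotent.*

**Proof** Let $m=\max(|G|,|M|)$ and $p=\lfloor\log_2m\rfloor$. We may assume that $\Phi$ has $n\ge p+3$ variables. Let $X$ consist of these variables and the *constants* $c_g$. Write $F(Y)$ for the free group on $Y\subseteq X$. Fix $t\in G\setminus\{1\}$. For a truth assignment $\beta$, let $\alpha_\beta$ be the homomorphism sending $c_g$ to $g$, true variables to $t$, and false variables to 1.

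*Local tests.* A *window* is a set $Y$ consisting of all constants and $p+3$ variables. Let $\mathcal N$ be the finite set of maximal normal subgroups of $F(Y)$ of index at most $m$. For an assignment $\beta$ to the variables of $Y$, the kernel $N_\beta$ of $\alpha_\beta:F(Y)\to G$ belongs to $\mathcal N$. It determines $\beta$, since it contains exactly the false variables.

Any other $N\in\mathcal N$ has a non-trivial normal image under $\alpha_\beta$, so $\alpha_\beta(N)=G$. If two normal subgroups map onto $G$, so does their intersection, because it includes their commutator and $[G,G]=G$. Hence there is a word $U_\beta$ with $\alpha_\beta(U_\beta)=t$ that lies in every member of $\mathcal N$ except $N_\beta$. Up to renaming variables, these words form a fixed finite list.

Call $\beta$ *allowed* if it satisfies all clauses whose variables lie in $Y$. Let $U_Y$ be the product of the $U_\beta$ over allowed $\beta$. Then

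- (a) $\alpha_\beta(U_Y)=t$ for every allowed $\beta$;
- (b) if $N\in\mathcal N$ and $U_Y\notin N$, then $N=N_\beta$ for some allowed $\beta$.

*Conjunction.* The conjugates of any non-trivial element generate $G$, and $t$ is not central. So $[t,g^{-1}tg]\ne1$ for some $g$, and $t$ is a product of conjugates of this commutator, say by $g_1,\dots,g_l$. Define
$$U\wedge U'=\prod_{i=1}^{l}c_{g_i}^{-1}\,[\,U,\ c_g^{-1}U'c_g\,]\,c_{g_i}.$$
Any homomorphism that sends $U$ or $U'$ to 1 sends $U\wedge U'$ to 1. If $\alpha_\beta$ sends both to $t$, it sends $U\wedge U'$ to $t$.

Combine the $O(n^{p+3})$ words $U_Y$ by a balanced tree of conjunctions into a word $W$. The tree has depth $O(\log n)$, so $W$ has polynomial length. Define an endomorphism $\rho$ of $F(X)$ as follows. For a variable $z$, put $\rho(z)=W\wedge z$. For a constant $c_g$, express $g$ as a product of conjugates of $t$, and let $\rho(c_g)$ be the corresponding product of conjugates of $W$ by constants. If $\beta$ satisfies $\Phi$, then (a) gives $\alpha_\beta(W)=t$, and so $\alpha_\beta\rho=\alpha_\beta$.

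Suppose now that $\Phi$ is unsatisfiable, and let $h$ map $F(X)$ onto a simple group $Q$, possibly abelian, of order at most $m$. We claim that $h(W)=1$. If not, then $h(U_Y)\neq1$ for every window. Choose at most $p$ letters whose images generate $Q$; this is possible because each new generator at least doubles the subgroup generated. Declare a variable $z$ true iff $h(z)\ne1$.

Given a clause, take a window $Y$ containing its variables and the chosen letters. The kernel of $h$ on $F(Y)$ belongs to $\mathcal N$ and omits $U_Y$. By (b) it is $N_\beta$ for an allowed $\beta$, and this $\beta$ agrees with the declared assignment. So that assignment satisfies every clause, a contradiction. This proves the claim, and it follows that $h\rho$ is trivial.

Consequently, if a homomorphism $h$ on $F(X)$ has a non-trivial image of order at most $m$, then the image of $h\rho$ lies in a maximal normal subgroup of that image. By iteration,
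$$h\rho^m\text{ is trivial for every homomorphism $h$ into a group of order at most }m. \tag{2}$$

*Passage to monoids.* Let $\omega=m!$. Obtain $R(x)\in X^+$ from $\rho^m(x)$ by replacing each inverse letter $y^{-1}$ with $y^{\omega-1}$ and appending $x^\omega$. The words $R(x)$ and $\rho^m(x)$ have the same value in every group of order at most $m$. Let $Z$ be the concatenation of all non-empty words over $X$ of length at most $m$. Put $\sigma(x)=Z^\omega xZ^\omega$ and $\theta=\sigma R$. Since $m$ is fixed, $\theta$ is computable in polynomial time.

If $\beta$ satisfies $\Phi$, then $\alpha_\beta\sigma=\alpha_\beta$ and $\alpha_\beta R=\alpha_\beta$, which gives the first property.

For the second, let $h:X^*\to M$ and $N=h(X^+)$. Every element of $N$ is the image of a non-empty word of length at most $m$, so $h(Z)$ lies in the minimal ideal of $N$. Hence $e=h(Z^\omega)$ is an idempotent of that ideal, and $h\sigma$ maps $X$ into the group $eNe$. By (2), $h\theta(x)=e$ for every $x\in X$. □

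**Lemma 6** *Fix a finite nonabelian simple group $G$ and integers $s,r$. From a 3-CNF formula $\Phi$ one can compute in polynomial time words $u,v\in X^+$ as follows. If $\Phi$ is satisfiable, some morphism $X^*\to G$ distinguishes $u$ from $v$. If $\Phi$ is unsatisfiable, then $\gamma(u)\approx_r\gamma(v)$ for every morphism $\gamma:X^*\to\Sigma^*$.*

**Proof** Apply Lemma 5 with $M=M_s$. Put $E=\theta(c_1)$ and $\eta(x)=E\,\theta(x)\,E$. Let $u=\eta^r(c_1)$ and $v=\eta^r(c_t)$, where $t\ne1$. In the satisfiable case $\alpha(E)=1$, so $\alpha\eta=\alpha$, and $\alpha(u)=1\ne t=\alpha(v)$.

In the unsatisfiable case we show, by induction on $i$, that the words $\gamma\eta^i(x)$, $x\in X$, lie in one idempotent class of $\approx_i$. This is trivial for $i=0$. Suppose it holds for $\delta=\gamma\eta^i$, with class $e$. Then $\delta$ maps every non-empty word into $e$.

In $\delta(EWE)$, the image of each letter of $W$ is preceded and followed by words of class $e$. Also, the first $\delta(E)$ is followed by a word of class $e$, and the last is preceded by one. Therefore
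$$\tau_i(\delta(EWE))=y\ \hat\delta(W)\ y',$$
where $y$ and $y'$ do not depend on $W$, and $\hat\delta$ is the morphism that annotates $\delta(x)$ as it appears between two words of class $e$. It follows that
$$W\doteq W'\ \Longrightarrow\ \delta(EWE)\approx_{i+1}\delta(EW'E).$$
By Lemma 5, $\theta(x)\doteq\theta(x')\doteq\theta(x)EE\theta(x)$ for all $x,x'\in X$. Hence $\delta\eta(x)\approx_{i+1}\delta\eta(x')\approx_{i+1}\delta\eta(x)\,\delta\eta(x)$, as required. □

**Theorem 4** *Let $L$ be regular and not solvable. Suppose an efficient, consistent, strongly monotone learner identifies $\mathcal U_L(\Sigma)$ for every input alphabet $\Sigma$, and its hypothesized languages form a shallow family. Then $\mathrm P=\mathrm{NP}$.*

**Proof** The syntactic monoid of $L\subseteq\Gamma^*$ contains a non-trivial perfect group $H$, the last term of the derived series of a nonsolvable subgroup. Let $G$ be a simple quotient of $H$. It is nonabelian.

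The elements of $H$ have representatives of a common positive length, by a familiar argument (cf. Barrington et al., 1992). Each has a non-empty representative, since $H$ is non-trivial. Let the one for the identity have length $l_0$. A commutator can be written as $g^{l_0|H|-1}g'^{\,l_0|H|-1}gg'$, so it has a representative of length divisible by $l_0$. Since $H$ is perfect, so does every element. Padding with the word for the identity gives a common length $l$.

Let $s,r$ witness shallowness. Given $\Phi$, compute $X,u,v$ by Lemma 6. Let $\Sigma$ consist of $\Gamma$ and new letters $x^{(1)},\dots,x^{(l)}$ for each $x\in X$, and put $\gamma(x)=x^{(1)}\cdots x^{(l)}$. Fix a finite set of contexts $(y,y')\in\Gamma^*\times\Gamma^*$ that distinguishes any two elements of the syntactic monoid. For each context, give the learner the single word $y\gamma(u)y'$ and ask whether its hypothesis contains $y\gamma(v)y'$. Repeat with $u$ and $v$ exchanged. All this takes polynomial time.

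If $\Phi$ is unsatisfiable, the two words are $\approx_r$-equivalent. The hypothesis contains the first by consistency, so every answer is yes.

If $\Phi$ is satisfiable, let $\alpha:X^*\to G$ distinguish $u$ from $v$. Define $h:\Sigma\to\Gamma$ to be the identity on $\Gamma$ and to make $h\gamma(x)$ a length-$l$ representative of a lift of $\alpha(x)$ to $H$. Then $h\gamma(u)$ and $h\gamma(v)$ have different syntactic values. So in one of the tests, the instance $h^{-1}(L)$ contains the first word and excludes the second. By Lemma 1, that answer is no. The tests therefore decide 3-SAT. □

## 7 Examples

Section 4 placed the strict classes at level 1. Every Boolean combination of level-1 languages is a union of $\sim_1$-classes. So, by Lemma 2, the Locally $k$-Testable and Piecewise $k$-Testable languages, and their mixtures with tier-based constraints, lie in $\mathcal L_3(\mathbf 1,k,1)$.

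To locate the remaining classes we use the theorem of Krohn and Rhodes (1965). In a *cascade* of automata, the move of each component depends on the input letter and on the current states of the earlier components. A *flip-flop* has two states, and each move keeps its state or sets it to a specified value. A move of a *counter* adds a residue modulo a fixed prime. The theorem implies that every solvable language is accepted by a cascade of flip-flops and counters, and every star-free language by a cascade of flip-flops alone.

**Theorem 5** *Fix any width $k\ge1$.*

1. *For every solvable $L$ there are $d$ and $q_0$ such that $\mathcal U_L(\Sigma)\subseteq\mathcal L_d(\vec{\mathcal A},k,q)$ for every $\Sigma$, every grammar $\vec{\mathcal A}$ over $\Sigma$, and every multiple $q$ of $q_0$. If $L$ is star-free, one can take $q_0=1$.*
2. *$\bigcup_d\mathcal L_d(\mathbf 1,k,1)$ is the class of star-free languages, and $\bigcup_{d,q}\mathcal L_d(\mathbf 1,k,q)$ is the class of solvable languages.*
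3. *For fixed $d$ and $q$, the classes $\mathcal L_d(\mathbf 1,k,q)$, over all alphabets, form a shallow family.*

**Proof** For the first statement, take a cascade for $L$ with $n$ components, and let $q_0$ be the product of the moduli of its counters. An instance $h^{-1}(L)$ is accepted by the same cascade, reading $h(a)$ in place of $a$. We show that $\sim_{4i}$-equivalent words induce the same transformation of the joint states of the first $i$ components. Lemma 2(i) then gives the statement with $d=4n+2$.

The case $i=0$ is trivial. Assume the claim for $i$, and fix a joint starting state $p$ of the first $i$ components. The move of component $i+1$ at the position $xay$ depends only on $[x]_{4i}$ and $a$. If that component is a counter, embed its cyclic group in $\mathbb Z_q$. Its total increment is then determined by counting constraints over $\mathcal L_{4i}$.

If it is a flip-flop, call a word *idle from $p$* if all the moves it causes, starting from $p$, keep the state. By Lemma 2(ii), idleness from any given state is invariant under $\sim_{4i+2}$. Let $u\sim_{4i+4}v$. If $u$ is idle from $p$, so is $v$. Otherwise write $u=xay$, with $a$ at the last move that sets the state. By Lemma 2(ii), $v=x'ay'$ with $x'\sim_{4i+2}x$ and $y'\sim_{4i+2}y$. The words $xa$ and $x'a$ lead from $p$ to the same joint state $p'$ and set the flip-flop to the same value. Both $y$ and $y'$ are idle from $p'$. This completes the induction.

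For the second statement, $L\in\mathcal U_L(\Gamma)$ gives one inclusion in each case. Conversely, each $B^*$ is star-free, and the star-free languages are closed under concatenation and Boolean operations. For general $q$, relativizing sentences to intervals shows by induction that every language in $\mathcal L_d(\mathbf 1,k,q)$ is definable in first-order logic with order and modular counting quantifiers. All such languages are solvable (Straubing et al., 1995).

For the third, let $s=\max(2,q)$. We show that $\approx_{kd+1}$ refines $\sim_d$. Two states suffice to detect a letter, which settles $d=0$. Suppose $\approx_r$ refines $\sim_d$. If $K$ and $K'$ are unions of $\approx_j$-classes, then $KaK'$ is a union of $\approx_{j+1}$-classes, since membership of $w$ depends only on which letters occur in $\tau_j(w)$. So every piecewise constraint over $\mathcal L_d$ is a union of $\approx_{r+k}$-classes. A counting constraint is checked by a $q$-state automaton reading $\tau_r(w)$, so it is a union of $\approx_{r+1}$-classes. □

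Heinz and Rogers (2013, footnote 4 and Section 8) conjectured that some parameterization learnable by their approach covers the star-free languages. Without a bound on the cost of the parameters, this follows from the classical finiteness of first-order types of each quantifier rank. Theorems 1 and 5 give much more: with $k=q=1$, a single optimal learner with a single polynomial time bound serves every level of a hierarchy that exhausts the star-free languages.

There are only finitely many choices of a transition monoid, initial state and final states on $s$ states. Hence one pair $d,q$, depending only on $s$, covers all intersections of arbitrarily many unknown $s$-state DFAs with solvable transition monoids, over every alphabet. These may be mixed with sub-DFAs of any known factors, solvable or not. Together with Theorem 4, the results above give a complete classification.

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. For a regular language $L$, the following are equivalent.*

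1. *$L$ is solvable.*
2. *The classes $\mathcal U_L(\Sigma)$ are identified by an efficient, consistent, strongly monotone learner whose hypothesized languages form a shallow family.*

*When these hold, the learner can also be taken to be conservative, and to be prudent and optimal for a class that includes $\mathcal U_L(\Sigma)$.*

**Proof** If $L$ is solvable, apply Theorems 5 and 1 with $\vec{\mathcal A}=\mathbf 1$ and $k=1$. If it is not, apply Theorem 4. □

## 8 Conclusion

Lattice learning with factored automata extends to factors that are never enumerated. The chisel of a word at one level is assembled from the chisels of its substrings at the level below. Since the set of substrings is the same at every level, the cost does not compound. This yields optimal, uniformly efficient learners for hierarchies that exhaust the star-free and the solvable languages. Unless P = NP, no nonsolvable kind of factor can be left unknown to such a learner with shallow hypotheses. It remains to characterize the regular languages $L$ for which $\mathcal U_L(\Sigma)$ can also be learned from a number of examples polynomial in $|\Sigma|$.
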